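\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\begin{document}
\title{Chaotic Boltzmann machines with any number of elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suzuki proved that a chaotic Boltzmann machine with two elements samples its target distribution when a rotation number is irrational. We prove a sampling theorem for any number $n\ge3$ of elements, in a regime with a positive Lyapunov exponent. The speed constants of three elements are given by an explicit formula, and those of the other $n-3$ are subject only to a finite algebraic condition. The machine is then ergodic. The condition holds for every positive distribution with almost all constants. It also holds with the original constants, for almost all biases and weights on any connected graph.
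\end{abstract}

\maketitle

\section{Introduction}

A chaotic Boltzmann machine \cite{SIHA} replaces the random updates of a Boltzmann machine by a deterministic pseudo-billiard in a cube. In simulations, its time averages reproduce the statistics of Boltzmann machines and of other spin models \cite{SIHA,S13}.

Much less has been proved. Suzuki \cite{S15} established correct sampling for two elements by reducing the motion to an irrational rotation. Neklyudov, Bondesan and Welling \cite{NBW} proved that the target measure is invariant for any number $n$ of elements, and extended the reduction to distributions in which any $n-1$ variables are independent. Montes \cite{M} identified regular families with three elements and observed both islands and unstable regions numerically. These sampling results rest on quasi-periodicity. We know of no earlier proof of correct sampling for a machine that is actually chaotic.

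In this paper we give such a proof for every $n\ge3$. We prescribe the speed constants of three of the elements so that, after a change of time, they form a hyperbolic system that drives the others. Under an explicit nondegeneracy condition, the whole machine is then ergodic. In particular, on any connected graph and for almost all biases and weights, the machine of \cite{SIHA} samples the Boltzmann distribution exactly once three of its elements are retuned. No element is added, and the equations of the other $n-3$ are unchanged. We do not settle the case in which no element is retuned.

The driving system is built from tent-shaped shears of the kind studied by Elgindi, Liss and Mattingly \cite{ELM}; see also \cite{MSW}. Driving a sampler by a dependent signal is an idea found in \cite{ME}. Our proof adapts Hopf's argument \cite{H}, Liv\v sic's regularity argument \cite{L}, and the use of stable--unstable quadrilaterals in partially hyperbolic dynamics \cite{BP}. Because our vector fields are discontinuous, we prove the versions that we need.

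\section{Chaotic Boltzmann Machines with $n$ Elements}

Let $n\ge3$, and let $P$ be a strictly positive distribution on $\{0,1\}^n$. Element $i$ has a state $s_i\in\{0,1\}$ and an internal state $x_i\in[0,1]$. We write $s_{-i}$ for the states of the other elements. Given positive constants $C_i(s_{-i})$, the machine is defined by
\begin{gather}
\frac{dx_i}{dt}=(1-2s_i)V_i(s),\qquad
V_i(s)=\frac{C_i(s_{-i})}{P[s_i\mid s_{-i}]},\label{eq:dx}\\
s_i\longleftarrow x_i\qquad\text{when}\qquad x_i\in\{0,1\}.\label{eq:ds}
\end{gather}
Several elements may switch at the same instant. The original machine has $C_i=1$.

We call elements $1,2,3$ the \emph{driver} and write $s=(a,\sigma)$, where $a=(s_1,s_2,s_3)$. Put
\begin{equation}\label{eq:v}
(v_1,v_2,v_3)(a)=
\begin{cases}
(2+\alpha s_2,\ 1,\ 1)&\text{if }s_3=0,\\
(1,\ 2+\alpha s_1,\ 1)&\text{if }s_3=1.
\end{cases}
\end{equation}
Since $v_i$ does not depend on $s_i$, we may choose
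\begin{equation}\label{eq:C}
C_i(s_{-i})=\frac{\kappa\,v_i(a)}{P[a_{-i}\mid\sigma]}\qquad(i=1,2,3),
\end{equation}
where $a_{-i}$ consists of the other two states of the driver. We take any $\alpha$ and $\kappa$ such that
\begin{equation}\label{eq:par}
\alpha\ge250,\qquad \kappa\ge(n-3)M\log(1+M/M').
\end{equation}
Here $M$ and $M'$ are the maximum and minimum of $P[a\mid\sigma]V_j(s)$ over all $s$ and all $j\ge4$. For $n=3$, any $\kappa>0$ is allowed.

We next state the condition on the other elements. Let $G$ be a connected graph on $\{1,\dots,n\}$ such that, for $j\ge4$, $V_j$ depends only on the states of $j$ and its neighbors. The complete graph always qualifies. A sequence $J$ of distinct indices from $\{4,\dots,n\}$, possibly empty, is \emph{admissible} if each entry is adjacent to an element of the driver or to an earlier entry. Put $R_J=\{4,\dots,n\}\setminus J$. Let $\partial J$ be the set of $j\in R_J$ for which the extended sequence $Jj$ is admissible. It is nonempty whenever $R_J$ is.

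For $\beta\in\{0,1\}$ and a function $\psi$ on $\{0,1\}^n$, define functions $\mu_J^\beta(\psi)$ of the states $(s_k)_{k\in R_J}$ recursively by
\begin{align}
\mu_\emptyset^\beta(\psi)&=\sum_{a:\,a_3=\beta}
\frac{(-1)^{a_1+a_2}P[a\mid\sigma]}{v_1(a)v_2(a)}\,\psi(a,\sigma),\label{eq:mu0}\\
[\psi,\psi']_J&=\mu_J^0(\psi)\mu_J^1(\psi')-\mu_J^1(\psi)\mu_J^0(\psi'),\notag\\
\mu_{Jj}^\beta(\psi)&=[V_j,\psi]_J\big|_{s_j=\beta}.\label{eq:mu}
\end{align}
The machine is \emph{nondegenerate} if, for some such graph $G$,
\begin{equation}\label{eq:nd}
[V_j,V_k]_J\ \text{vanishes nowhere}
\qquad(J\text{ admissible},\ j\in\partial J,\ k\in R_J\setminus\{j\}).
\end{equation}
For $n=4$ we require instead that $\mu_\emptyset^0(V_4)$ vanish nowhere, and for $n=3$ there is no condition. Nondegeneracy does not involve $\kappa$. It takes the place of the irrationality condition in \cite{S15}.

\begin{prop}\label{p:main}
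Suppose that the machine defined by Eqs.~\eqref{eq:dx}--\eqref{eq:par} is nondegenerate. Then it is ergodic with respect to $P[s]\,dx$. In particular, for almost all initial values,
\begin{equation}\label{eq:goal}
\lim_{T\to\infty}\frac1T\int_0^T\mathbf 1\{s(t)=s'\}\,dt=P[s']
\qquad\text{for all }s'\in\{0,1\}^n.
\end{equation}
Its Poincar\'e map on $x_3=0$ has largest Lyapunov exponent at least $2\log(\alpha-1)$ almost everywhere.
\end{prop}

\begin{prop}\label{p:gen}
Fix $\alpha\ge250$.
\begin{itemize}
\item[(a)] Let $G$ be any connected graph on $\{1,\dots,n\}$, let $C_j=1$ for $j\ge4$, and let
\[
P[s]\propto\exp\Bigl(\sum_i b_is_i+\sum_{\{i,j\}\in G}w_{ij}s_is_j\Bigr).
\]
Then the machine is nondegenerate for all $(b,w)$ outside a closed set of Lebesgue measure zero.
\item[(b)] For every strictly positive $P$, the machine is nondegenerate for all constants $C_4(\cdot),\dots,C_n(\cdot)$ outside a closed set of Lebesgue measure zero.
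\end{itemize}
\end{prop}

\section{Proof: Hyperbolic Dynamics}

In this section we prove Proposition~\ref{p:main}. We first show that a time average depends continuously, in a weak sense, on the position of the driver. At a position where the three driving elements switch together, it must then be invariant under two explicit vector fields. Nondegeneracy forces it to be constant there, and hyperbolicity spreads this conclusion to almost every position.

We use maximum norms. The symbol $\lesssim$ hides a constant that depends only on the machine.

\subsection{Change of variables}

Let $\T=\R/2\Z$. Put $\theta_i=x_i$ if $s_i=0$ and $\theta_i=2-x_i$ if $s_i=1$. Then $\theta\in\T^n$, $s_i=\lfloor\theta_i\rfloor\bmod2$, and $d\theta_i/dt=V_i(s)$. The \emph{walls} $\theta_i\in\Z$ divide the torus into unit cubes, which we call \emph{cells}.

By Eq.~\eqref{eq:C}, $V_i=\kappa v_i(a)/P[a\mid\sigma]$ for $i\le3$. Define a new time by $d\tau=\kappa\,dt/P[a\mid\sigma]$, and write $z=(\theta_4,\dots,\theta_n)$. Then
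\begin{equation}\label{eq:skew}
\frac{d\theta_i}{d\tau}=v_i(a)\quad(i\le3),\qquad
\frac{dz}{d\tau}=X_a(\sigma):=\frac{P[a\mid\sigma]}{\kappa}\bigl(V_j(s)\bigr)_{j\ge4}.
\end{equation}
Thus the driver is autonomous. For $j\ge4$, we also have that
\begin{equation}\label{eq:flux}
P[\sigma]X_{a,j}(\sigma)=\kappa^{-1}C_j(s_{-j})P[s_{-j}]
\quad\text{does not depend on }s_j.
\end{equation}

All velocity components are positive and constant in each cell. Hence solutions are unique in both time directions and meet walls at isolated times. By dominated convergence, a uniform limit of solutions is a solution, so the flow is continuous. For bounded times it is affine in $(\tau,\theta)$ on each of finitely many polyhedra, determined by the order of the crossings. It is therefore Lipschitz for bounded times.

Start the driver at $(\theta_1,\theta_2)=\omega$ and $\theta_3=0$ when $\tau=0$, and let $\Phi_\omega^{\tau\to\tau'}$ map $z(\tau)$ to $z(\tau')$. For almost every $z$, the orbit crosses walls one at a time and not at a switching time of the driver. The derivative of $\Phi$ is then a product of matrices
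\[
I+(X^+-X^-)e_j^{\top}/X_j^-,
\]
or of their inverses. There is one factor for each crossing of a wall $\theta_j\in\Z$ with $j\ge4$, and $X^-,X^+$ are the velocities before and after it. This matrix has determinant $X_j^+/X_j^-$. By Eq.~\eqref{eq:flux}, $\Phi$ therefore preserves the probability measure $d\pi=P[\sigma]\,dz$. The matrix and its inverse have norm at most $1+M/M'$, and there are at most $(n-3)(1+M|\tau'-\tau|/\kappa)$ crossings. So Eq.~\eqref{eq:par} gives
\begin{equation}\label{eq:lip}
\Lip\Phi_\omega^{\tau\to\tau'}\lesssim e^{|\tau'-\tau|}.
\end{equation}
We write $\langle f,\phi\rangle=\int f\phi\,d\pi$. For $n=3$, the $z$-space is a point.

At an integer time $k$, record the driver as $(\theta_1,\theta_2)$ if $k$ is even and as $(\theta_2,\theta_1)$ if $k$ is odd. During the next unit of time, the second coordinate moves from $q$ to $q+1$, and its state equals $1$ for a duration $\dist(q,2\Z)$. Hence one step is the area-preserving map
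\[
H(p,q)=\bigl(q+1,\ p+\alpha\dist(q,2\Z)\bigr)
\]
of $\T^2$, which we also regard as a map of $\R^2$. The Poincar\'e map on $\theta_3=0$ is $(\omega,z)\mapsto(H^2\omega,\Phi_\omega^{0\to2}z)$.

Write $H^k\omega=(q_{k-1}+1,q_k)$ for $k\in\Z$. A tangent vector $(d_{-1},d_0)$ at $\omega$ is carried to $(d_{k-1},d_k)$, where
\begin{equation}\label{eq:d}
d_{k+1}=d_{k-1}+(-1)^{\lfloor q_k\rfloor}\alpha d_k.
\end{equation}
With $\lambda=\alpha-1$, we have
\begin{equation}\label{eq:cone}
|d_{k-1}|\le|d_k|\quad\Longrightarrow\quad
\lambda|d_k|\le|d_{k+1}|\le(\alpha+1)|d_k|,
\end{equation}
and the same holds with $k-1$ and $k+1$ exchanged. Since almost every orbit has no integer $q_k$, this proves the assertion on the Lyapunov exponent.

The maps $y\mapsto1/(y\pm\alpha)$ are contractions of $[-1,1]$ into $[-1/\lambda,1/\lambda]$. By Eq.~\eqref{eq:d}, one of them sends $d_{k+1}/d_k$ to $d_k/d_{k-1}$. Hence Eq.~\eqref{eq:d} has a unique solution with $d_{-1}=1$ and $|d_k|\le|d_{k-1}|/\lambda$ for all $k\ge0$. The \emph{stable vector} $\xi^+(\omega)=(1,d_0)$ is determined by the integers $\lfloor q_k\rfloor$, $k\ge0$. Reversing time and exchanging the two coordinates gives the \emph{unstable vector} $\xi^-(\omega)$, whose second component is $1$.

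\subsection{Regularity of time averages}

Let $g(\omega,z)$ be Lipschitz with $|g|\le1$, and let $\bar g$ be its Birkhoff average under the Poincar\'e map. To prove that this map is ergodic, it suffices to show that every such $\bar g$ is constant almost everywhere.

\begin{lem}\label{l:reg}
There is a weak-$*$ continuous map $F_0$ from $\T^2$ to the unit ball of $L^\infty(\pi)$ such that $F_0(\omega)=\bar g(\omega,\cdot)$ for almost every $\omega$, and
\begin{equation}\label{eq:reg}
|\langle F_0(\omega)-F_0(\omega'),\phi\rangle|\lesssim|\omega-\omega'|\Lip\phi
\end{equation}
for all $\omega,\omega'$ and all Lipschitz $\phi$. Moreover, $H^2$ is ergodic.
\end{lem}

\begin{proof}
Let $B\subset\R^2$ be an axis-parallel square of side $r\le1$, and put $\eta_k=4r\lambda^{-k-1}$. Let $B^+$ be the set of $\omega\in B$ with $\dist(q_k,\Z)>\eta_k$ for all $k\ge0$. Define $B^-$ in the same way with $q_{-1-k}$ in place of $q_k$. We claim that
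\begin{equation}\label{eq:most}
|B^\pm|\ge0.9\,|B|.
\end{equation}
Fix a horizontal segment across $B$. The points where one of $q_0,\dots,q_{k-1}$ is an integer cut it into $N_k$ intervals. By Eq.~\eqref{eq:cone}, $q_k$ is affine on each of them, with slope between $\lambda^k$ and $(\alpha+1)^k$ in absolute value. Thus $N_0=1$ and $N_{k+1}\le2N_k+(\alpha+1)^k$, so $N_k\le(2\lambda)^k$. In such an interval $I$, the set where $\dist(q_k,\Z)\le\eta_k$ has length at most $2\eta_k(|I|+2\lambda^{-k})$. The total length removed is at most
\[
\sum_{k\ge0}6\cdot2^k\eta_k=\frac{24r}{\lambda-2}<\frac r{10}.
\]
The same count on vertical segments applies to $B^-$, and Eq.~\eqref{eq:most} follows.

For $\omega\in B^+$, consider the \emph{stable segment} $\{\omega+y\xi^+(\omega):|y|\le4r\}$. By induction on $k\ge0$, $q_k$ is affine on it and stays within $\eta_k$ of $q_k(\omega)$, so $\lfloor q_k\rfloor$ is constant. Hence $H^k$ contracts the segment by a factor $\lambda^{-k}$ or smaller, and $\xi^+$ is constant on it. In particular, two stable segments that meet are collinear. Unstable segments through points of $B^-$ are defined likewise. Translate the coordinates so that $B=[0,r]^2$. The stable segment of $\omega\in B^+$ then meets the unstable segment of $\omega'\in B^-$ at a point $\omega*\omega'\in[-2r,2r]^2$.

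Write the lines of the stable segments as $q=y+m(y)p$. Distinct lines do not meet over $|p|\le3r$, so $\Lip m\le1/(3r)$. Thus $(p,y)\mapsto(p,y+m(y)p)$ is bi-Lipschitz for $|p|\le2r$, and the same holds for the unstable lines. Consequently, the two intercepts are Lipschitz functions of $\omega*\omega'$, and a null set of pairs of intercepts corresponds to a null set of pairs $(\omega,\omega')$. It follows that $\omega*\omega'$ avoids any given null set for almost all $(\omega,\omega')\in B^+\times B^-$.

Fix a Lipschitz function $\phi$. Put $u(\omega)=\langle\bar g(\omega,\cdot),\phi\rangle$ and
\[
u^\pm(\omega)=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}
\bigl\langle g(H^{\pm2k}\omega,\cdot),\ \phi\circ\Phi_\omega^{\pm2k\to0}\bigr\rangle.
\]
Birkhoff's theorem gives $u^+=u^-=u$ almost everywhere. Let $\omega,\tilde\omega$ lie on one stable segment. Comparing the unit-time factors of $\Phi$ one at a time and using Eq.~\eqref{eq:lip}, we obtain
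\[
\sup_z\dist\bigl(\Phi_\omega^{k\to0}z,\Phi_{\tilde\omega}^{k\to0}z\bigr)
\lesssim\sum_{i\ge0}e^i\lambda^{-i}r\lesssim r\qquad(k\ge0).
\]
Also $g(H^{2k}\omega,\cdot)-g(H^{2k}\tilde\omega,\cdot)\to0$ uniformly. Hence $|u^+(\omega)-u^+(\tilde\omega)|\lesssim r\Lip\phi$. The same bound holds for $u^-$ on unstable segments. Passing through $\omega*\omega'$ and fixing a typical $\omega'$, we find a number $u_B$ such that
\[
|u-u_B|\lesssim r\Lip\phi\quad\text{almost everywhere on }B^+.
\]

If $B_1$ is one of the four quarters of $B$, then $B_1^+\cap B^+$ has positive measure by Eq.~\eqref{eq:most}. So $|u_B-u_{B_1}|\lesssim r\Lip\phi$. If dyadic subsquares $B_i$ shrink to a Lebesgue point $\omega$ of $u$, then $u_{B_i}\to u(\omega)$. Summing a geometric series gives $|u-u_B|\lesssim r\Lip\phi$ almost everywhere on the whole of $B$. Since $B$ is arbitrary, $u$ has a Lipschitz version with $\Lip u\lesssim\Lip\phi$.

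Apply this to a countable, uniformly dense family of $1$-Lipschitz functions. We obtain Eq.~\eqref{eq:reg} for $\bar g$, for all Lipschitz $\phi$ and all $\omega,\omega'$ in a single set of full measure. Lipschitz functions are dense in $L^1(\pi)$, so $\omega\mapsto\bar g(\omega,\cdot)$ extends from this set to the required map $F_0$. Finally, taking $g$ independent of $z$ and $\phi=1$ shows that $H^2$ is ergodic.
\end{proof}

This proves ergodicity of the Poincar\'e map for $n=3$, so we now assume $n\ge4$. The invariance $F_0(H^2\omega)=F_0(\omega)\circ\Phi_\omega^{2\to0}$ holds for almost every $\omega$, and hence for every $\omega$ by continuity. Therefore
\[
F(\tau,\omega)=F_0(\omega)\circ\Phi_\omega^{\tau\to0}
\]
depends only on the position of the driver in $\T^3$ at time $\tau$, and is a weak-$*$ continuous function of that position. For $k\in\Z$, write $F(k,\omega)=F_k(H^k\omega)$. Then $F_{k+2}=F_k$. Since the flow is Lipschitz, $F_1$ also satisfies Eq.~\eqref{eq:reg}.

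\subsection{Simultaneous switching}

Define the vector fields
\[
K^\beta=\sum_{a:\,a_3=\beta}\frac{(-1)^{a_1+a_2}}{v_1(a)v_2(a)}X_a
=\frac1\kappa\bigl(\mu_\emptyset^\beta(V_j)\bigr)_{j\ge4}\qquad(\beta=0,1).
\]

\begin{lem}\label{l:edge}
For $\beta=0,1$ and every smooth $\phi$, we have $\langle F_0(1,1),K^\beta\cdot\nabla\phi\rangle=0$.
\end{lem}

\begin{proof}
Put $h(p,q)=p-2q+1$ and $\ell=\{h=0,\ 0<q<1\}$. Starting from $(p,q)\in\ell$, the driver reaches $(1,1,1-q)$ at time $1-q$, when elements $1$ and $2$ switch together.

We first show that, for all but countably many points of $\ell$, there is no other time at which two elements of the driver switch together. Parametrize $\ell$ by $q$. The slopes of the piecewise affine functions $q_k$ satisfy Eq.~\eqref{eq:d}, with $(d_{-1},d_0,d_1)=(2,1,2+\alpha)$. By Eq.~\eqref{eq:cone}, $|d_k|$ increases strictly to infinity as $k$ moves away from $0$ in either direction. Thus each $q_k$ is an integer at only finitely many points of $\ell$. This deals with coincidences involving element $3$. Elements $1$ and $2$ switch together during $(k,k+1)$ only if
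\[
q_{k-1}+\gamma(\lceil q_k\rceil-q_k)\in\Z,
\]
where $\gamma=2$ for even $\lfloor q_k\rfloor$ and $\gamma=2+\alpha$ for odd $\lfloor q_k\rfloor$. This expression has slope $d_{k-1}-\gamma d_k$. If the slope vanishes, Eq.~\eqref{eq:d} gives $|d_{k\pm1}|\ge2|d_k|$, which forces $k=0$. So each $k\ne0$ excludes only finitely many points.

Fix a point $\omega_*\in\ell$ that is not excluded, and let $\tau_*$ be its time of simultaneous switching. Since $|d_k|\to\infty$ in both directions, neither of the vectors $\xi^\pm(\omega_*)$ is tangent to $\ell$. Choose multiples $\zeta^\pm$ of them with $h(\omega_*+\zeta^\pm)=\pm1$. For a function $u$ of $\omega$ and small $\varepsilon>0$, put
\[
Du=u(\omega_*+\varepsilon\zeta^++\varepsilon\zeta^-)-u(\omega_*+\varepsilon\zeta^+)
-u(\omega_*+\varepsilon\zeta^-)+u(\omega_*).
\]
Below, $\omega$ ranges over these four points. The operator $D$ annihilates affine functions, and $Dh_\pm=-\varepsilon$ for $h_\pm=\max(\pm h,0)$. Put $\tau_\pm=\tau_*\pm A\varepsilon$, where the constant $A$ is so large that the two switches occur in $(\tau_-,\tau_+)$ on all four orbits. Let $U(\tau,\omega)=\langle F(\tau,\omega),\phi\rangle$. We claim that
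\begin{equation}\label{eq:small}
DU(\tau_\pm,\cdot)=o(\varepsilon).
\end{equation}

Fix an integer $k\ge1$, and put $\Psi=\Phi_\omega^{k\to\tau_+}$ and $\Psi_*=\Phi_{\omega_*}^{k\to\tau_*}$. Then
\begin{equation}\label{eq:split}
U(\tau_+,\omega)=\langle F_k(H^k\omega),\phi\circ\Psi_*\rangle
+\langle F_k(H^k\omega),\phi\circ\Psi-\phi\circ\Psi_*\rangle.
\end{equation}
Near $\omega_*$, the map $H^k$ is affine and contracts $\zeta^+$ by a factor $\lambda^{-k}$ or smaller. By Eqs.~\eqref{eq:lip} and \eqref{eq:reg}, applying $D$ to the first term gives $O((e/\lambda)^k\varepsilon)$ for small $\varepsilon$, with a constant independent of $k$.

For the second term, note that for $\tau_+\le\tau\le1$ we have
\[
\theta_1=p+2\tau+\alpha(\tau-1+q),\qquad\theta_2=q+\tau,
\]
whichever element switched first. By the choice of $\omega_*$, the later switches of the driver up to time $k$ occur in a fixed order, at times that are affine in $\omega$. Thus $\Psi$ is a composition of the backward flows of a fixed finite sequence of fields $X_a$, with durations affine in $(\omega,\varepsilon)$. The point $\Psi z$ is Lipschitz in these durations, uniformly in $z$. For almost every $z$, the path defining $\Psi_*z$ crosses walls one at a time and not at the ends of these time intervals. For such $z$, the point $\Psi z$ is locally affine in the durations. By dominated convergence,
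\[
\phi\circ\Psi-\phi\circ\Psi_*=\Lambda(\omega-\omega_*,\varepsilon)+o(\varepsilon)
\quad\text{in }L^1(\pi)
\]
for a linear map $\Lambda:\R^3\to L^1(\pi)$. By weak-$*$ continuity, the second term of Eq.~\eqref{eq:split} equals $\langle F_k(H^k\omega_*),\Lambda(\omega-\omega_*,\varepsilon)\rangle+o(\varepsilon)$. Applying $D$ to it gives $o(\varepsilon)$.

Letting first $\varepsilon\to0$ and then $k\to\infty$ proves Eq.~\eqref{eq:small} for $\tau_+$. The same argument, with time $-k$ and the vector $\zeta^-$, proves it for $\tau_-$.

We now compute the change of $U$ between $\tau_-$ and $\tau_+$. While the driver has state $a$, we have $\partial_\tau U=\langle F(\tau,\omega),X_a\cdot\nabla\phi\rangle$. In this time window, that equals $\chi_a+o(1)$, where $\chi_a=\langle F(\tau_*,\omega_*),X_a\cdot\nabla\phi\rangle$. Element $2$ switches at time $1-q$. Element $1$ switches earlier by $h_+/2$, or later by $h_-/(2+\alpha)$. Therefore, up to an affine function of $\omega$,
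\[
U(\tau_+,\omega)-U(\tau_-,\omega)
=\frac{h_+}{2}(\chi_{100}-\chi_{000})
+\frac{h_-}{2+\alpha}(\chi_{010}-\chi_{110})+o(\varepsilon).
\]
Applying $D$ and using Eq.~\eqref{eq:small}, we obtain
\[
0=\frac{\chi_{000}-\chi_{100}}2+\frac{\chi_{110}-\chi_{010}}{2+\alpha}
=\langle F(\tau_*,\omega_*),K^0\cdot\nabla\phi\rangle.
\]
This holds at a dense set of driver positions $(1,1,\tau_*)$ with $0<\tau_*<1$. By continuity it holds at $(1,1,0)$, which is the assertion for $\beta=0$. Exchanging elements $1$ and $2$ and shifting time by $1$ gives the identity for $K^1$ at a dense set of positions $(1,1,\tau_*)$ with $1<\tau_*<2$. Letting $\tau_*\to2$ gives the assertion for $\beta=1$.
\end{proof}

\subsection{Reduction to walls}

We need a few facts about traces. Suppose that a bounded measurable function $f$ on an open cube in $\R^d$ has zero distributional derivative along a subspace $E$. By convexity, $f=\tilde f\circ\mathrm{pr}$ almost everywhere, where $\mathrm{pr}:\R^d\to\R^d/E$ is the projection. A face is \emph{transverse} to $E$ if its tangent space and $E$ span $\R^d$. On such a face, $\tilde f\circ\mathrm{pr}$ is well defined almost everywhere, and we call it the \emph{trace} of $f$. It is the limit in $L^1_{\rm loc}$ of the restrictions of $f$ to almost all parallel slices, so it does not depend on the choice of $E$. The formula $\tilde f\circ\mathrm{pr}$ shows two further facts.
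\begin{itemize}
\item[(T1)] The trace on a facet has zero derivative along those vectors of $E$ that are tangent to the facet.
\item[(T2)] The trace on a transverse face of codimension two equals the trace on that face of the trace on either adjacent facet.
\end{itemize}

For admissible $J$, put $K_J^\beta=(\mu_J^\beta(V_k))_{k\in R_J}$. These two vector fields on $\T^{R_J}$ are constant in each cell, where they span a subspace $E_J$. Suppose that $|R_J|\ge2$. Condition~\eqref{eq:nd} says that $E_J$ is transverse to each face on which $\theta_j$ and $\theta_k$ are fixed, for $j\in\partial J$ and $k\ne j$. In particular, $E_J$ is a plane transverse to all facets. If $|R_J|=1$, then $K_J^0\ne0$ by Eqs.~\eqref{eq:mu} and \eqref{eq:nd}, or by the separate condition when $n=4$.

\begin{lem}\label{l:face}
Let $J$ be admissible with $R_J\ne\emptyset$. Suppose that $f\in L^\infty(\T^{R_J})$ has zero derivative along $E_J$ in each cell, and that its traces from the two sides of each facet agree. Then $f$ is constant.
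\end{lem}

\begin{proof}
We use induction on $|R_J|$. If $|R_J|=1$, then $f$ is constant on each of the two cells, and the constants agree.

Let $|R_J|\ge2$ and $j\in\partial J$. Let $f'$ be the trace of $f$ on one of the two walls $\theta_j=0$ and $\theta_j=1$, which we identify with $\T^{R_{Jj}}$. On the side $s_j=\beta$ of this wall, the vector
\[
\mu_J^0(V_j)K_J^1-\mu_J^1(V_j)K_J^0\in E_J
\]
has zero $j$th component, and its other components form $K_{Jj}^\beta$. By (T1), applied on both sides, $f'$ has zero derivative along $E_{Jj}$ in each cell of the wall.

Two cells that share a facet on which $\theta_k$ is fixed, with $k\ne j$, give the same trace on that facet. By (T2), they give the same trace on its intersection with our wall. By (T2) again, these are the traces of $f'$ from the two sides of the intersection. Thus the induction hypothesis applies, and $f'$ is constant.

We have obtained a constant for each wall $\theta_j\in\{0,1\}$ with $j\in\partial J$. Walls with different indices intersect, so (T2) shows that all these constants agree when $|\partial J|\ge2$.

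For $k\in R_J\setminus\partial J$, the speed $V_k$ depends only on states indexed by $R_J$. Hence $\mu_J^\beta(V_k)=V_k\,\mu_J^\beta(1)$. In each cell, choose $(c_0,c_1)\ne(0,0)$ with $c_0\mu_J^0(1)+c_1\mu_J^1(1)=0$. Then $W=c_0K_J^0+c_1K_J^1$ is a nonzero vector of $E_J$ whose components outside $\partial J$ vanish. Almost every line through the cell parallel to $W$ enters and leaves through walls with indices in $\partial J$. On such a line, $f$ equals its trace at both ends. If $|\partial J|=1$, this shows that the two wall constants agree. In all cases, $f$ equals the common constant almost everywhere.
\end{proof}

We apply this to $f=F_0(1,1)$ and $J=\emptyset$. By Lemma~\ref{l:edge}, with $\phi$ supported in a cell, $f$ has zero derivative along $E_\emptyset$. Next take $\phi$ supported near an interior point of a facet on which $\theta_j$ is fixed. By Eq.~\eqref{eq:flux}, the $j$th component of $P[\sigma]K^\beta$ is the same on both sides. By transversality it is nonzero for some $\beta$. Integrating by parts in Lemma~\ref{l:edge} then shows that the two traces of $f$ agree. Hence $F_0(1,1)$ is a constant function $c$.

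\subsection{Ergodicity}

It remains to pass from the point $(1,1)$ to almost every $\omega$. Put
\[
\Delta_k(\omega)=\sup\{|\langle F_k(\omega)-c,\phi\rangle|:\Lip\phi\le1\}.
\]
Then $\Delta_0(1,1)=0$ and $\Delta_{k+2}=\Delta_k$. By Eqs.~\eqref{eq:lip} and \eqref{eq:reg}, these functions are finite and Lipschitz, and
\begin{equation}\label{eq:Delta}
\Delta_{k+i}(H^i\omega)\lesssim e^{|i|}\Delta_k(\omega)\qquad(i\in\Z).
\end{equation}

We use the standard comparison between expansion and cutting (see, for example, \cite{ELM}). Call a segment \emph{steep} if $|dp|\le|dq|$ along it, and call its extent in $q$ its \emph{height}. A steep segment of height at most $1$ has a subsegment of at least half its height on which $H$ is affine. By Eq.~\eqref{eq:cone}, the image of this subsegment is steep, and its height is at least $\lambda/2$ times that of the original segment.

Start with a vertical segment of height $\eta<1$ through $(1,1)$, and repeat this operation until the height first exceeds $1$. The number $k$ of steps satisfies $(\lambda/2)^{k-1}\eta\le1$. Since $\lambda/2>e^2$, Eq.~\eqref{eq:Delta} gives $\Delta_k\lesssim e^k\eta\lesssim\sqrt\eta$ on the last segment. Let $\eta\to0$. By compactness, for some $k\in\{0,1\}$ there is a steep segment $\Gamma$ of height $1$ on which $\Delta_k=0$.

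Let $B$ be the square of side $1/4$ centered at the midpoint of $\Gamma$. The stable segment of any $\omega\in B^+$ meets $\Gamma$ at some point $\omega'$. By Eq.~\eqref{eq:Delta}, $\Delta_{k+i}(H^i\omega')=0$ for all $i$, and so
\[
\Delta_k(\omega)\lesssim e^i\Delta_{k+i}(H^i\omega)\lesssim(e/\lambda)^i\longrightarrow0
\qquad(i\to\infty).
\]
Thus the $H^2$-invariant set $\{\Delta_k=0\}$ has positive measure. By Lemma~\ref{l:reg} it has full measure. Hence $\Delta_0=0$ and $\bar g=c$ almost everywhere, and the Poincar\'e map is ergodic.

For every $n\ge3$, the flow \eqref{eq:skew} is the suspension of this map with constant return time $2$. It is therefore ergodic with respect to $\frac18P[\sigma]\,d\theta$. Since $dt=\kappa^{-1}P[a\mid\sigma]\,d\tau$, the original flow preserves the measure $P[a\mid\sigma]P[\sigma]\,d\theta=P[s]\,d\theta$ and is ergodic with respect to it. Birkhoff's theorem gives Eq.~\eqref{eq:goal}, and Proposition~\ref{p:main} is proved.

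\section{Proof: Generic Nondegeneracy}

We now prove Proposition~\ref{p:gen}, and may assume $n\ge4$. In part (a), nondegeneracy asks that finitely many real-analytic functions of $(b,w)$ be nonzero. It suffices to show that none of them vanishes identically.

Call $(b,w)$ \emph{adapted} to an admissible sequence $J$ if all biases and weights involving an index in $R_J$ vanish, and
\[
A_i:=[1,s_i]_J\ne0\qquad\text{for all }i\in\{1,2,3\}\cup J.
\]
The first requirement makes each $A_i$ independent of the states. We construct adapted parameters by induction on the length of $J$.

For $J=\emptyset$, take $b_1=b_2=-\log2$ and set all other parameters to zero. By Eq.~\eqref{eq:mu0}, $\mu_\emptyset^\beta(1)\ne0$, and the ratios $\mu_\emptyset^\beta(s_i)/\mu_\emptyset^\beta(1)$ for $i=1,2,3$ are
\[
\Bigl(-1,\ -\frac1{1+\alpha},\ 0\Bigr)\quad\text{if }\beta=0,\qquad
\Bigl(-\frac1{1+\alpha},\ -1,\ 1\Bigr)\quad\text{if }\beta=1.
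\]
They differ in every coordinate, so these parameters are adapted. Also $\mu_\emptyset^0(V_4)=2\mu_\emptyset^0(1)\ne0$, which settles the case $n=4$.

Now take parameters adapted to $J$. Let $j\in\partial J$, and let $l\in\{1,2,3\}\cup J$ be a neighbor of $j$. Change $w_{jl}$ from $0$ to a small number $\varepsilon\ne0$. Then
\[
V_j=2+\bigl(e^{(1-2s_j)\varepsilon}-1\bigr)s_l.
\]
The bracket $[\cdot,\cdot]_J$ is antisymmetric, is bilinear over functions of $(s_k)_{k\in R_J}$, and depends analytically on $\varepsilon$. Therefore, for $i\in\{1,2,3\}\cup J$,
\begin{align*}
\mu_{Jj}^\beta(1)&=-(-1)^\beta\varepsilon A_l+O(\varepsilon^2),\\
\mu_{Jj}^\beta(s_i)&=2A_i+O(\varepsilon),\\
\mu_{Jj}^\beta(s_j)&=\beta\,\mu_{Jj}^\beta(1).
\end{align*}
It follows that
\[
[1,s_i]_{Jj}=-4\varepsilon A_lA_i+O(\varepsilon^2),\qquad
[1,s_j]_{Jj}=-\varepsilon^2A_l^2+O(\varepsilon^3).
\]
So the new parameters are adapted to $Jj$ when $\varepsilon$ is small. For the same parameters and any $k\in R_J\setminus\{j\}$, we have $V_k=2$, and hence
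\[
[V_j,V_k]_J\big|_{s_j=\beta}=2\mu_{Jj}^\beta(1)\ne0
\]
at every state. Thus each function in condition~\eqref{eq:nd} is nonzero for some $(b,w)$, which proves (a).

For (b), let $G$ be the complete graph. The quantities that must be nonzero are polynomials in the values of $C_4,\dots,C_n$. By Eq.~\eqref{eq:flux}, the vectors $P[\sigma]K_\emptyset^\beta$ depend only on $\alpha$ and on the products $C_j(s_{-j})P[s_{-j}]$ for $j\ge4$. The recursion \eqref{eq:mu} is homogeneous in each of the vectors $K_J^0$ and $K_J^1$. Hence these products determine every $K_J^\beta$ up to a positive factor in each cell, and so they determine whether the machine is nondegenerate. Given $P$, choose the $C_j$ so that the products equal those of a nondegenerate machine from part (a). At this choice none of the polynomials vanishes, which proves (b).

\section{Concluding Remarks}

We have shown that a chaotic Boltzmann machine of any size samples its target distribution when three of its elements are tuned and the others are nondegenerate. For a Boltzmann machine, Eq.~\eqref{eq:C} involves only the three tuned elements and their neighbors. If the degrees, biases and weights are bounded and $C_j=1$ for $j\ge4$, then Eq.~\eqref{eq:par} allows $\alpha=250$ and $\kappa=O(n)$.

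The two-element theorem of \cite{S15} holds for all initial values, whereas the exceptional set in Proposition~\ref{p:main} cannot be removed. Indeed, $(1+1/\alpha,1/\alpha)$ is a fixed point of $H$ on $\T^2$. Along its orbit, $s_2=1$ during a fraction $1/\alpha$ of the $\tau$-time with $s_3=0$. Eq.~\eqref{eq:goal} would force this fraction to be $1/2$.

One can recover all initial values by taking $C_i=\gamma_i/P[s_{-i}]$ with rationally independent $\gamma_i>0$, because the motion is then a time change of a linear flow. That choice alters every element, makes each speed depend on the whole network, and removes the chaos. Our result keeps the local dynamics of all but three elements.

The proof uses the autonomy of the driver, and it uses the equality of two of the speeds in each line of Eq.~\eqref{eq:v}. It therefore does not cover arbitrary perturbations of $C_1,C_2,C_3$, and it gives no rate of convergence. Which machines with $C_i=1$ for all $i$ are ergodic remains an open question.

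\end{document}
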